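\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pol}{\mathcal{P}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Th}{\mathsf{Th}}
\newcommand{\can}{\mathsf{can}}
\newcommand{\cens}{\mathsf{cens}}
\newcommand{\skep}{\mathsf{skep}}
\newcommand{\qib}{\mathsf{qib}}
\newcommand{\pa}{\mathsf{ProjA}}
\newcommand{\pb}{\mathsf{ProjB}}
\newcommand{\dlr}{\textit{DL-Lite}$_{\mathcal R}$}
\newcommand{\dlc}{\textit{DL-Lite}$_{\mathit{core}}$}
\newcommand{\nexp}{\textsc{2NExpTime}}

\title{Exactness of Quasi-Optimal Censors for CQE in Description Logics}
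\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In controlled query evaluation (CQE) over Description Logic ontologies, the quasi-optimal censor replaces skeptical reasoning over all optimal censors with reasoning over their intersection. We study how hard it is to tell whether this loses any conjunctive query on a given ABox. For constant-free policies and TBoxes without proper axioms we prove a dichotomy in data complexity, assuming that the signature has three concepts and twelve roles not mentioned in the policy. If the minimized policy has no join, the problem is in NP. If it has a join, the problem is \nexp-complete, and the shortest lost query can be doubly exponential in the ABox. For one fixed \dlc{} TBox and one two-atom denial, the problem is undecidable. In these two hard cases, every minimal censor that preserves both instance indistinguishability and all skeptical answers is, respectively, \nexp-hard and uncomputable.
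\end{abstract}

\section{Introduction}

Controlled query evaluation (CQE) protects confidential data by filtering query answers through a \emph{censor} that enforces a declarative policy. We work in the framework of Cima, Lembo, Rosati and Savo~\cite{CLRS20}, and borrow their example of a company that must never reveal a supplier working on two given projects:
\[
\pol_0=\{\forall x.\ \pa(x)\wedge\pb(x)\rightarrow\bot\}.
\]

If $c$ works on both projects, an optimal censor hides one of the two facts about $c$. There are two ways to avoid choosing between them. \emph{Skeptical} reasoning returns the answers common to all optimal censors, and is coNP-complete in data complexity for \dlr. The \emph{quasi-optimal indistinguishability-based (QIB) censor} returns the consequences of the facts common to all optimal censors. It is first-order rewritable, and it makes every ABox indistinguishable from one without secrets~\cite{CLRS20}. Later work builds on the same intersection semantics~\cite{CLMRS25}.

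The QIB censor may lose answers. Suppose that $a$ works on Project~A and sells to $c$, and that $c$ sells to $b$, which works on Project~B. Every optimal censor admits that some supplier of Project~A sells to some supplier of Project~B. The QIB censor does not. We call an ABox \emph{exact} if no conjunctive query is lost in this way. Exactness tells a data owner that skeptical reasoning cannot improve on the QIB censor for her data. It is also equivalent to the indistinguishability of the skeptical answers on that ABox (Section~\ref{sec:exact}).

In this paper we show that the room for improvement can be extremely hard to detect, even though the TBox and the policy are fixed.
\begin{itemize}
\item For TBoxes without proper axioms, and with fifteen suitable predicates outside the policy, we classify all constant-free policies (Sections~\ref{sec:covers} and~\ref{sec:dich}). If, after minimization, no denial has two atoms sharing a variable, exactness is in NP. For \emph{every} other policy, including $\pol_0$, it is \nexp-complete. Moreover, the shortest lost query then has $2^{2^{\Theta(n)}}$ atoms in the worst case over ABoxes with at most $n$ atoms.
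\item For $\pol_0$ and a fixed \dlc{} TBox, exactness is undecidable, already on ABoxes with a single secret (Section~\ref{sec:undec}).
\item The QIB censor approximates skeptical reasoning from below. Best indistinguishability-based approximations from above also exist, but all of them inherit these lower bounds, even for ground atomic queries (Section~\ref{sec:above}). So the tractability result of~\cite{CLRS20} has no dual.
\end{itemize}

We know of no earlier bounds for exactness on a given ABox. The gap between the two semantics is familiar from inconsistency-tolerant query answering, where it has been narrowed by intermediate semantics~\cite{LLRRS15,BR13}. The closest notion is Wijsen's \emph{nucleus}, a single instance that yields all consistent answers to conjunctive queries. It was introduced for update-based repairs, where it can be exponentially large~\cite{W05}. We obtain a tight doubly exponential bound for subset repairs.

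Technically, we start from the \textsc{NExpTime}-hardness of deciding whether a product of explicitly given structures maps homomorphically to another structure~\cite{Wil10,tCD15}. From these proofs we take the encoding of a grid by bit vectors, with the successor relation split according to the position of the carry. Our tasks are to obtain exponentially many factors from the repairs of one ABox, to do so for an arbitrary policy with a join, and to prevent queries with constants from exposing the construction. Products of models also underlie the undecidability of conjunctive query separability in $\mathcal{ELI}$~\cite{FJLPW19} and of query inseparability in $\mathcal{ALC}$~\cite{BLRWZ19}. Section~\ref{sec:undec} follows this line in a logic without qualified existential restrictions.

\section{Preliminaries}

A \dlr{} TBox $\T$ is a finite set of inclusions and disjointness axioms, either between concepts of the form $A$, $\exists P$, $\exists P^-$ or between roles of the form $P$, $P^-$~\cite{CDLLR07}. In \dlc{} only the axioms between concepts are allowed. We call $\T$ \emph{flat} if no positive inclusion has an existential concept on its right-hand side. We call it \emph{trivial} if it contains only tautologies $A\sqsubseteq A$ and $P\sqsubseteq P$, which merely fix the signature.

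An ABox $\A$ is a finite set of ground atoms over the signature of $\T$, and we assume that $\T\cup\A$ is consistent. Boolean conjunctive queries (BCQs) may contain constants. We write $|\A|$ and $|q|$ for numbers of atoms. The sets of ground atoms and of BCQs entailed by $\T\cup\A$ are $\cl(\A)$ and $\Th(\A)$.

A \emph{policy} $\pol$ is a finite set of denials $\forall\vec x.\,\phi(\vec x)\rightarrow\bot$. The BCQ $\exists\vec x.\,\phi(\vec x)$ is the \emph{body} of the denial. An ABox is \emph{safe} if, together with $\T$, it entails no body. A \emph{secret} of $\A$ is a minimal unsafe subset of $\cl(\A)$. An \emph{indistinguishability-based (IB) censor}~\cite{CLRS20} maps each $\A$ to a set $\cens(\A)\subseteq\Th(\A)$ such that $\cens(\A)=\cens(\A')$ for some safe $\A'$. Censors are compared by pointwise inclusion.

We treat ABoxes, BCQs and interpretations as sets of atoms. We write $X\to Y$ if there is a homomorphism from $X$ to $Y$. \emph{Homomorphisms need not fix constants unless we say so.} The elements of a product $\prod_i X_i$ are tuples $f=(f_i)_i$. The product contains $P(f,g)$ iff $P(f_i,g_i)\in X_i$ for all $i$, and likewise for concepts. A constant $a$ is identified with the tuple $(a,\dots,a)$. A BCQ holds in a product iff it holds in every factor.

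We write $\can(\A)$ for a universal model of $\T\cup\A$. It satisfies exactly the BCQs in $\Th(\A)$. For flat $\T$ we take $\can(\A)=\cl(\A)$. All complexity bounds are for data complexity.

\section{Exactness of the QIB censor}\label{sec:exact}

A \emph{repair} of $\A$ is a maximal safe subset of $\cl(\A)$. Repairs are the possible outputs of the optimal ground-atom censors. Let $\I(\A)$ be the intersection of all repairs $\R$ of $\A$, and let
\[
\skep(\A)=\bigcap_{\R}\Th(\R),\qquad \qib(\A)=\Th(\I(\A)).
\]
These are the descriptions of IB-entailment and QIB-entailment given in Theorems~2 and~6 of the extended version of~\cite{CLRS20}. Following~\cite{CLMRS25}, we take the ground-atom formulation as the definition, so our proofs do not depend on those two theorems.

\begin{definition}[Exactness]
A BCQ is \emph{lost} on $\A$ if it belongs to $\skep(\A)\setminus\qib(\A)$. An ABox is \emph{exact} if no BCQ is lost on it. $\mathsf{Exactness}(\T,\pol)$ is the problem of deciding whether a given ABox is exact.
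\end{definition}

By maximality, every repair is closed under $\cl$. Hence the ground atoms in $\skep(\A)$ are those of $\I(\A)$, and ground queries are never lost. Let $\Pi(\A)=\prod_{\R}\can(\R)$. A BCQ is in $\skep(\A)$ iff it holds in $\Pi(\A)$.

\begin{lemma}\label{lem:char}
Let $\T$ be a \dlr{} TBox, $\pol$ a policy and $\A$ an ABox.
\begin{enumerate}
\item[(i)] $\A$ is exact iff $\skep(\A)=\skep(\A')$ for some safe $\A'$.
\item[(ii)] $\A$ is exact if some homomorphism from $\Pi(\A)$ to $\can(\I(\A))$ fixes constants.
\item[(iii)] If $\T$ is flat and there is no such homomorphism, then a BCQ with $|\Pi(\A)|$ atoms is lost.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For safe $\A'$ we have $\skep(\A')=\Th(\A')$. If $\A$ is exact, take $\A'=\I(\A)$. Conversely, if $\skep(\A)=\Th(\A')$, then comparing ground atoms gives $\cl(\A')=\I(\A)$, so $\Th(\A')=\qib(\A)$.

(ii) Compose the match of a query in $\Pi(\A)$ with the homomorphism.

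(iii) Read the finite set $\Pi(\A)$ as a BCQ whose variables are the tuples that are not constants. It holds in $\Pi(\A)$ but not in $\can(\I(\A))$.
\end{proof}

\begin{example}
Take a trivial TBox, the policy $\pol_0$ and the ABox of the introduction,
\[
\{\pa(a),\ \pa(c),\ \pb(c),\ \pb(b),\ \mathsf{sells}(a,c),\ \mathsf{sells}(c,b)\}.
\]
The query $\exists x,y.\,\pa(x)\wedge\mathsf{sells}(x,y)\wedge\pb(y)$ is lost. Adding $\mathsf{sells}(a,b)$ makes the ABox exact. Indeed, in the product of the two repairs we can then send $(a,c)$ and $(c,a)$ to $a$, and $(b,c)$ and $(c,b)$ to $b$. \qed
\end{example}

\begin{theorem}\label{thm:upper}
Let $\T$ be flat and let $\pol$ be a policy. Then $\mathsf{Exactness}(\T,\pol)$ is in \nexp, and on every non-exact $\A$ some BCQ with $2^{2^{O(|\A|)}}$ atoms is lost.
\end{theorem}
\begin{proof}
The set $\cl(\A)$ has $m=O(|\A|)$ atoms. So there are at most $2^m$ repairs, and $|\Pi(\A)|\le m^{2^m}$. Compute $\Pi(\A)$, guess the homomorphism, and apply Lemma~\ref{lem:char}.
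\end{proof}

\section{Products over vertex covers}\label{sec:covers}

To match these bounds we use an intermediate problem, in which a product of exponentially many structures is described succinctly. Let $\Sigma$ consist of the concepts $\mathsf{Start},\mathsf{First},\mathsf{Last}$ and the roles $N_0,N_1,\mathsf{Src},\mathsf{Tgt},\mathsf{Hor},\mathsf{Ver}$.

\begin{definition}[Cover instance]
A \emph{cover instance} $(M,\Gamma,K)$ consists of nonempty ABoxes $M,K$ over $\Sigma$ with disjoint constants, and a set $\Gamma$ of pairs $(v,v')$ of constants of $M$, where $v=v'$ is allowed. A \emph{vertex cover} is a set $Z$ of constants of $M$ that meets every pair in $\Gamma$. Let $M[Z]$ be the set of atoms of $M$ over $Z$, and let $M^\Gamma=\prod_Z M[Z]$, with $Z$ ranging over the vertex covers. The instance is \emph{positive} if $M^\Gamma\to K$, and \emph{negative} otherwise.
\end{definition}

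\begin{lemma}\label{lem:cover}
Deciding whether a cover instance is positive is \nexp-hard. Moreover, for each $n\ge1$ there is a negative instance with $|M|+|\Gamma|+|K|=O(n)$ such that $F\to K$ for every $F\subseteq M^\Gamma$ with $|F|<2^{2^n}$.
\end{lemma}
\begin{proof}
We reduce from the following tiling problem. The input is a finite set $\Theta$, relations $H,V\subseteq\Theta^2$, sets $\Theta_0,\Theta_1\subseteq\Theta$, and $n\ge 1$ in unary. Let $N=2^{2^n}$. The question is whether some $\tau:\{0,\dots,N-1\}^2\to\Theta$ respects $H$ horizontally and $V$ vertically, with $\tau(0,0)\in\Theta_0$ and $\tau(N-1,N-1)\in\Theta_1$. This problem is \nexp-hard by the standard encoding of computations as tilings~\cite{vEB97}, with the input word built into the tiles of the first row.

\emph{The instance.} The constants of $M$ are of three sorts. The \emph{states} are a root $o$, of level $0$ and status $=$, and the triples $(i,s,b)$ with level $1\le i\le n$, status $s\in\{<,=,>\}$ and $b\in\{0,1\}$. The \emph{cells} are the words $p\in\{0,1\}^2$. The \emph{steps} are the pairs $\langle p,p'\rangle$ of cells. The atoms of $M$ are:
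\begin{itemize}
\item $\mathsf{Start}(o)$, $\mathsf{First}(00)$ and $\mathsf{Last}(11)$;
\item $\mathsf{Src}(\langle p,p'\rangle,p)$ and $\mathsf{Tgt}(\langle p,p'\rangle,p')$ for every step;
\item $N_w(u,(i,s',b))$ for all $w,b\in\{0,1\}$ and every state $u$ of level $i-1<n$ and status $s$. Here $s'$ is the result of comparing $b$ with $w$ if $s$ is $=$, and $s'=s$ otherwise;
\item $\mathsf{Hor}(u,\langle ac,a'c\rangle)$ and $\mathsf{Ver}(u,\langle ca,ca'\rangle)$ for every state $u$ of level $n$ and every $c\in\{0,1\}$. Here $(a,a')$ is $(1,0)$ if $u$ has status $<$, is $(0,1)$ for status $=$, and ranges over $(0,0),(1,1)$ for status $>$.
\end{itemize}
The set $\Gamma$ contains $(v,v)$ for the root, the cells and the steps. It also contains $((i,s,0),(i,s',1))$ for all $i,s,s'$.

The constants of $K$ are $\mathit{on}$, $\mathit{off}$, the tiles, and the pairs of tiles. Its atoms are:
\begin{itemize}
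\item $\mathsf{Start}(\mathit{on})$, $\mathsf{First}(\theta)$ for $\theta\in\Theta_0$, and $\mathsf{Last}(\theta)$ for $\theta\in\Theta_1$;
\item $\mathsf{Src}$ and $\mathsf{Tgt}$ from each pair of tiles to its first and second tile;
\item $N_w(\mathit{on},\mathit{on})$, $N_w(\mathit{off},\mathit{on})$ and $N_w(\mathit{off},\mathit{off})$ for $w\in\{0,1\}$;
\item $\mathsf{Hor}$ from $\mathit{on}$ to the pairs in $H$, $\mathsf{Ver}$ from $\mathit{on}$ to the pairs in $V$, and both roles from $\mathit{off}$ to all pairs.
\end{itemize}

\emph{The product.} For $x\in\{0,1\}^n$, let $Z_x$ consist of the root, the cells, the steps and the states $(i,s,x_i)$. Each $Z_x$ is a vertex cover, and each vertex cover contains some $Z_x$. Hence $M^\Gamma$ and $M^*=\prod_x M[Z_x]$ map to each other, by dropping and by repeating coordinates. It suffices to prove both claims for $M^*$.

In $M[Z_x]$, every state of level below $n$ has exactly one $N_0$-successor and one $N_1$-successor. So each word $w\in\{0,1\}^i$ with $i\le n$ leads in $M^*$ from $o$ to a unique tuple $t_w$. The status of its coordinate $x$ is the result of comparing $x_1\cdots x_i$ with $w$ lexicographically.

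Read $x$ as a number below $2^n$. Read a tuple of cells as the point $(a,b)\in\{0,\dots,N-1\}^2$ whose two bits of weight $2^x$ are stored in coordinate $x$. A tuple of steps is then a pair of points. For $|w|=n$, the $\mathsf{Hor}$-successors of $t_w$ are exactly the pairs $\langle(a,b),(a+1,b)\rangle$ such that the lowest zero bit of $a$ has position $w$. As $w$ varies, we get all horizontally adjacent pairs. The same holds for $\mathsf{Ver}$ and vertically adjacent pairs.

\emph{Correctness.} A homomorphism $M^*\to K$ sends every $t_w$ to $\mathit{on}$, by induction on $|w|$. It sends every point to a tile, because points are $\mathsf{Src}$-successors. Its restriction to the points is therefore a tiling. Conversely, given a tiling $\tau$, let $h_\tau$ send each $t_w$ to $\mathit{on}$ and every other tuple of states to $\mathit{off}$, and let it apply $\tau$ to points and to pairs of points. Tuples that mix sorts occur in no atom, so $h_\tau$ is a homomorphism.

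For the second claim take $\Theta=\{0,1\}$, $\Theta_0=\{0\}$ and $\Theta_1=\{1\}$, and let $H$ and $V$ be equality. There is no tiling. Let $F\subseteq M^*$ have fewer than $N$ atoms. Its atoms of the forms $\mathsf{Hor}(t_w,e)$ and $\mathsf{Ver}(t_w,e)$ specify fewer than $N$ grid edges $e$. These cannot connect the two corners, which are at distance $2(N-1)$. Let $\tau$ be $0$ on the points that they connect to $(0,0)$, and $1$ elsewhere. Then $h_\tau$ is a homomorphism from $F$ to $K$.
\end{proof}

\section{A dichotomy for constant-free policies}\label{sec:dich}

In this section $\T$ is trivial and $\pol$ contains no constants. A policy is \emph{reduced} if every body is a core, i.e., all its endomorphisms are automorphisms, and no body maps to another one. Every policy has an equivalent reduced form, unique up to renaming, obtained by taking cores and deleting redundant denials. We say that $\pol$ \emph{has a join} if some body of its reduced form contains two distinct atoms with a common variable.

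We show that any join suffices to simulate a cover instance $(M,\Gamma,K)$. Each constant of $M$ receives a switch, so that a repair selects a set $Z$ of constants. If $Z$ is not a vertex cover, the switches activate a node that satisfies every query over $\Sigma$, which makes that repair irrelevant. Three further nodes absorb the unintended parts of the product.

Let $\pol$ be reduced, let $\alpha\ne\beta$ be atoms with a common variable in a body $B$, and let $S$ be the connected component of $B$ containing them. We assume that the signature includes $\Sigma$ and six more roles $P_j,P'_j$ ($j=0,1,2$), and that none of these fifteen predicates occurs in $\pol$.

\paragraph{Gadgets.} For $C\in\{S,B\}$ and $\emptyset\ne J\subseteq C$, let
\[
D(C,J)=\prod_{\gamma\in J}\,(C\setminus\{\gamma\}),
\]
where every factor has all variables of $C$ as its elements. The tuples $(x,\dots,x)$ are the \emph{terminals}. An atom $\gamma\in C$, written over the terminals, is the \emph{terminal atom} $\gamma$. It belongs to $D(C,J)$ iff $\gamma\notin J$. Let $W(C)$ be $D(C,C)$ with all terminal atoms added. In each of these structures, the projection $\pi_\gamma$ onto a coordinate $\gamma$ is a homomorphism to $C$, and
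\begin{equation}\label{eq:proj}
\text{$\pi_\gamma$ sends no atom to $\gamma$, except for the added terminal atom $\gamma$ of $W(C)$.}
\end{equation}
The ABox $\A$ contains the following pairwise disjoint \emph{gadgets}, over fresh constants:
\begin{itemize}
\item a \emph{switch} $W_v$, which is a copy of $W(S)$, for each constant $v$ of $M$;
\item the \emph{fixed} gadgets $D_\alpha,D_\beta,D_{\alpha\beta}$, which are copies of $D(S,J)$ for $J=\{\alpha\},\{\beta\},\{\alpha,\beta\}$. The subscript lists the terminal atoms that are missing;
\item the \emph{background} $W_*$, which is a copy of $W(B)$.
\end{itemize}

\paragraph{Nodes.} The other constants of $\A$ are called \emph{nodes}. They are the constants of $M$ and $K$, a constant $u_{vv'}$ for each $(v,v')\in\Gamma$, and three \emph{sinks} $\top_0,\top_1,\top_2$. The $\Sigma$-atoms of $\A$ are those of $M$ and $K$, all $\Sigma$-atoms over each single constant $u_{vv'}$, and all $\Sigma$-atoms over nodes that mention a sink. Thus a $\Sigma$-atom without sinks stays within one \emph{zone}: $M$, $K$, or some $\{u_{vv'}\}$.

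Let $\gamma_0=\alpha$ and $\gamma_1=\gamma_2=\beta$. To \emph{wire port $j$} of a node $z$ to a gadget is to add $P_j(z,s)$ and $P'_j(z,s')$, where $s$ and $s'$ are the terminals of that gadget for the first and the last argument of $\gamma_j$. We wire the nodes as follows.
\[
\begin{array}{l|ccc}
\text{node} & \text{port }0&\text{port }1&\text{port }2\\\hline
v\text{ in }M & W_v & D_\alpha & D_\alpha\\
u_{vv'} & D_\beta & W_v & W_{v'}\\
k\text{ in }K & D_\beta & D_\alpha & D_\alpha
\end{array}
\]
Port $j$ of $\top_j$ is wired only to $D_{\alpha\beta}$. Its other two ports are wired to every gadget except the background. This completes $\A$. It is computable in polynomial time and has $O(|M|+|\Gamma|+|K|)$ atoms.

\begin{lemma}\label{lem:repairs}
The repairs of $\A$ are exactly the sets obtained in one of two ways:
\begin{enumerate}
\item[(a)] remove one terminal atom of $S$ from each switch and one from the background;
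\item[(b)] remove a single terminal atom of $B\setminus S$ from the background.
\end{enumerate}
Hence $\I(\A)$ is $\A$ without the terminal atoms of the switches and of the background.
\end{lemma}
\begin{proof}
Choosing one projection in each gadget gives a homomorphism $\pi$ from the union of the gadgets to $B$. Since $\pol$ is reduced, no body other than $B$ maps to $\A$.

Let $g$ map $B$ to $\A$. For every choice of $\pi$, the map $\pi\circ g$ is an automorphism of $B$. Distinct components of a core are not isomorphic, so $\pi\circ g$ permutes the atoms of each component $C$ of $B$. The image $g(C)$ lies in a single gadget. If $C\neq S$, this gadget is the background, since the others project into $S$.

Suppose that $\gamma\in C$ is a coordinate of this gadget. Then $\pi_\gamma$ sends some atom of $g(C)$ to $\gamma$. By~\eqref{eq:proj}, the gadget is not fixed and $g(C)$ contains its terminal atom $\gamma$. Every fixed gadget has a coordinate in $S$, so $g(C)$ lies in a switch or in the background, and contains all terminal atoms of $C$ there.

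The secrets are therefore the sets consisting of the terminal atoms of $B\setminus S$ in the background, together with the terminal atoms of $S$ in one switch or in the background. Their minimal hitting sets are the sets removed in (a) and (b).
\end{proof}

For $\gamma\in B$, let $\R^\gamma$ be the repair that removes the terminal atom $\gamma$ from the background and, if $\gamma\in S$, from every switch.

Call a node \emph{live} in a repair, or in $\I(\A)$, if it is not a sink and, for each $j$, the terminal atom $\gamma_j$ of the gadget at its port $j$ is present. Liveness is expressed by the conjunctive formula
\[
\mathit{live}(z)=\bigwedge_{j=0}^{2}\exists s,s'.\ P_j(z,s)\wedge P'_j(z,s')\wedge\gamma_j[s,s'],
\]
where $\gamma_j[s,s']$ applies the predicate of $\gamma_j$ to $(s,s')$, or to $s$ if it is a concept. The sink $\top_j$ fails conjunct $j$. We will use two observations:
\begin{equation}\label{eq:dead}
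\text{no node of $M$ is live in $\R^\alpha$, and no node $u_{vv'}$ is live in $\R^\beta$.}
\end{equation}

\begin{lemma}\label{lem:neg}
If $(M,\Gamma,K)$ is negative, then $\A$ is not exact.
\end{lemma}
\begin{proof}
Let $q$ be $M^\Gamma$, with all its elements read as variables, conjoined with $\mathit{live}(z)$ for each of these variables $z$. In $\I(\A)$ only the nodes of $K$ are live, so $q$ fails there.

Let $\R$ be a repair, and let $Z$ be the set of nodes of $M$ that are live in $\R$. If $Z$ is a vertex cover, the projection onto $M[Z]$ satisfies $q$. Otherwise there is $(v,v')\in\Gamma$ such that $\alpha$ has been removed from both $W_v$ and $W_{v'}$. These switches then keep $\beta$. So $u_{vv'}$ is live, and sending all elements of $M^\Gamma$ to it satisfies $q$.
\end{proof}

The converse must deal with arbitrary queries, which may name constants and inspect the gadgets.

\begin{lemma}\label{lem:pos}
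Let $q\in\skep(\A)$. If every subset of $M^\Gamma$ with at most $|q|$ atoms maps to $K$, then $q\in\qib(\A)$.
\end{lemma}
\begin{proof}
Let $F$ be the image of a match of $q$ in $\Pi(\A)$. We define a homomorphism $h$ from $F$ to $\I(\A)$ that fixes constants. Each element of $F$ is a tuple indexed by the repairs, and it consists either of gadget elements only or of nodes only.

\emph{Tuples of gadget elements.} Such a tuple $e$ determines the sequence $y=(y_\R)_\R$ of the gadgets containing its coordinates. Atoms with policy predicates only relate tuples with the same sequence. So we can treat each $y$ separately.

Suppose that the background occurs in $y$. Then no port atom reaches $e$. If a fixed gadget also occurs in $y$, then $e$ is not a constant, and we let $h$ project onto the first coordinate holding a fixed gadget. Otherwise, for each $\gamma\in B$, there is a projection $\rho_\gamma$ that maps the part of the gadget $y_{\R^\gamma}$ retained in $\R^\gamma$ into $B\setminus\{\gamma\}$. Indeed, if this gadget has a coordinate $\gamma$, we take $\pi_\gamma$ and use~\eqref{eq:proj}. If not, it is a switch and $\gamma\notin S$, so any projection works. Put $h(e)=(\rho_\gamma(e_{\R^\gamma}))_{\gamma\in B}$. This is a homomorphism into the copy of $D(B,B)$ in the background, and it fixes constants.

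Now suppose that the background does not occur in $y$. Let $J(y)$ be the set of those $\gamma\in S$ for which there is a repair $\R$ such that the terminal atom $\gamma$ of $y_\R$ is not in $\R$. For each $\gamma\in J(y)$ fix such a repair $\R(\gamma)$. We choose a target gadget $\hat y$ and a set $J\subseteq J(y)$.
\begin{itemize}
\item If $y$ is \emph{uniform}, i.e., all its entries are the same gadget, then $\hat y$ is that gadget and $J=J(y)$.
\item Otherwise $J=J(y)\cap\{\alpha,\beta\}$, and $\hat y$ is the fixed gadget with subscript $J$. This set is nonempty, because in $\R^\alpha$ every gadget misses $\alpha$ or $\beta$.
\end{itemize}
In both cases the part of $\hat y$ in $\I(\A)$ is a copy of $D(S,J)$. Put
\[
h(e)=(\pi_\gamma(e_{\R(\gamma)}))_{\gamma\in J},
\]
read as an element of $\hat y$. By~\eqref{eq:proj}, this preserves atoms. It fixes constants, and it sends a tuple of copies of one terminal to that terminal of $\hat y$. Consequently, an atom of port $j$ from a tuple $f$ to a tuple with sequence $y$ is preserved whenever port $j$ of $h(f)$ is wired to $\hat y$.

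\emph{Tuples of nodes.} For such a tuple $f$ we apply the first case that fits. If $f$ contains no sink, each port $j$ determines a single sequence $y^j$ of gadgets.
\begin{enumerate}
\item If $f$ contains a sink $\top_j$, choose one and put $h(f)=\top_j$. Every sequence $y$ reached through port $j$ contains $D_{\alpha\beta}$, so $\hat y=D_{\alpha\beta}$.
\item If $f$ is a constant, put $h(f)=f$. All $y^j$ are uniform.
\item If $\widehat{y^j}=D_{\alpha\beta}$ for some $j$, choose one and put $h(f)=\top_j$.
\end{enumerate}
In these three cases all port atoms of $f$ are preserved.

Consider a remaining tuple $f$. Say that port $j$ \emph{passes} if $\gamma_j\notin J(y^j)$. The entries of $y^0$ are switches or $D_\beta$, so $\R^\beta$ shows that $\beta\in J(y^0)$. Likewise $\alpha\in J(y^1)$ and $\alpha\in J(y^2)$. As case~3 does not apply, for each $j$ either port $j$ passes or $y^j$ is a uniform sequence of one switch.

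We claim that all ports pass. If $y^0$ were uniformly $W_v$, then $f$ would be the constant $v$. If $y^1$ were uniformly $W_v$, then all coordinates of $f$ would have the form $u_{vv'}$. Then $y^2$ would consist of switches, and $\R^\beta$ would show that port~2 does not pass. So $y^2$ would be uniform too, and $f$ would be a constant. The case of $y^2$ is symmetric, and the claim follows. The targets of the three ports are thus $D_\beta,D_\alpha,D_\alpha$. So the port atoms of $f$ are preserved as long as $h(f)$ is a node of $K$.

Call a tuple \emph{live} if its coordinate $\R$ is live in $\R$ for every $\R$. By the claim, the remaining tuples are live. So are the constants of $K$. No other tuple is live: this is immediate in cases~1 and~3, and follows from~\eqref{eq:dead} in case~2. We now map the live tuples to $K$. Atoms over $\Sigma$ only relate live tuples with the same sequence of zones. If zone $K$ occurs in that sequence, project onto its first occurrence. This agrees with case~2 on the constants of $K$.

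For the other live tuples, associate with each vertex cover $Z$ a repair $\R_Z$ that removes $\beta$ from $W_v$ for $v\in Z$, and $\alpha$ from $W_v$ for $v\notin Z$. No $u_{vv'}$ is live in $\R_Z$, so the live nodes outside $K$ are exactly those in $Z$. Hence $f\mapsto(f_{\R_Z})_Z$ maps the $\Sigma$-atoms of $F$ over these tuples into $M^\Gamma$. The image has at most $|q|$ atoms and so maps to $K$. Let $h$ be the composition. Tuples that occur in none of these atoms go to an arbitrary node of $K$.

It remains to check all $\Sigma$-atoms of $F$. Those with an argument sent to a sink are preserved. So are those over constants only, and those over live tuples only. Any other atom would join a live tuple to a constant $v$ of $M$ or to a constant $u_{vv'}$. All coordinates of the live tuple would then lie in the zone of that constant, contradicting~\eqref{eq:dead}.
\end{proof}

We can now state the dichotomy.

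\begin{theorem}\label{thm:dich}
Let $\T$ be a trivial TBox and let $\pol$ be a constant-free policy.
\begin{enumerate}
\item[(i)] If $\pol$ has no join, then $\mathsf{Exactness}(\T,\pol)$ is in NP, and on every non-exact ABox a BCQ of polynomial size is lost.
\item[(ii)] If $\pol$ has a join, and the signature has three concepts and twelve roles not occurring in $\pol$, then $\mathsf{Exactness}(\T,\pol)$ is \nexp-complete. Moreover, for each $n\geq1$ there is a non-exact ABox with $O(n)$ atoms on which every lost BCQ has at least $2^{2^n}$ atoms.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let the \emph{shape} of a ground atom be its predicate together with, for a role, whether its two arguments coincide. The atoms of a reduced body share no variables, so the safety of an ABox depends only on the shapes occurring in it. A repair therefore contains, for each shape, either all or none of the atoms of $\A$ with that shape. The number of repairs is thus bounded by a constant, and $\Pi(\A)$ is computable in polynomial time. Apply Lemma~\ref{lem:char}.

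(ii) The upper bound is Theorem~\ref{thm:upper}. By Lemmas~\ref{lem:neg} and~\ref{lem:pos}, the ABox built from a cover instance is exact iff the instance is positive. Hardness follows from Lemma~\ref{lem:cover}. For the negative instances of size $O(n)$ in that lemma, Lemma~\ref{lem:pos} shows that no BCQ with fewer than $2^{2^n}$ atoms is lost.
\end{proof}

Some assumption on the signature is needed in (ii). If there are no roles, every non-exact ABox loses a constant-free query with one variable, and there are only finitely many of these.

For the ABoxes $\A$ in (ii), the skeptical answers differ from those of every safe ABox, by Lemma~\ref{lem:char}(i). Yet they agree with those of the safe ABox $\I(\A)$ on all queries with fewer than $2^{2^n}$ atoms.

Since $\T$ is trivial, our repairs are the usual subset repairs of a database under denial constraints. Following~\cite{W05}, call a finite set of atoms over constants and nulls a \emph{nucleus} of $\A$ if it satisfies exactly the BCQs in $\skep(\A)$.

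\begin{corollary}
Under the assumptions of Theorem~\ref{thm:dich}(ii), the smallest nucleus of an ABox with at most $n$ atoms has $2^{2^{\Theta(n)}}$ atoms in the worst case.
\end{corollary}
\begin{proof}
The product $\Pi(\A)$ is a nucleus. Conversely, a nucleus of a non-exact ABox, read as a BCQ, belongs to $\skep(\A)$ and implies all its members. So it is lost.
\end{proof}

\section{Exactness under existential axioms}\label{sec:undec}

Theorem~\ref{thm:upper} relies on finite universal models. We now show that it does not extend to \dlc. An ABox with a single secret of $\pol_0$ will have two repairs, and the product of their universal models will encode an infinite grid.

We use the concepts $\mathsf{Wire},X_0,X_1,Y_0,Y_1,\pa,\pb$, the roles $r,s,E_A,E_B$, and six \emph{link roles} $U_t,V_t$ ($t=0,1,2$). Apart from tautologies fixing this signature, the TBox $\T_1$ consists of
\[
\mathsf{Wire}\sqsubseteq\exists Q,\quad \exists Q\sqsubseteq\mathsf{Wire}\quad(Q\in\{r,r^-,s,s^-\}),\qquad
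\mathsf{Wire}\sqsubseteq\exists L\quad(L\text{ a link role}).
\]
For an ABox closed under $\cl$ we use the following universal model. At each constant $a$ in $\mathsf{Wire}$, attach the Cayley tree of the free group on $r,s$. Its elements are the \emph{wires} $(a,u)$, where $(a,1)=a$. They belong to $\mathsf{Wire}$ and are joined by the atoms $r((a,u),(a,ur))$ and $s((a,u),(a,us))$. Then give each wire a fresh $L$-successor for each link role $L$. The result is a model, and it maps into every model by induction along the attached trees.

\begin{theorem}\label{thm:undec}
$\mathsf{Exactness}(\T_1,\pol_0)$ is undecidable, even for ABoxes with exactly one secret. Hence no computable function of $|\A|$ bounds the size of a shortest lost BCQ.
\end{theorem}
\begin{proof}
It is undecidable whether a finite set $\Theta$ of square tiles with coloured sides tiles $\mathbb Z^2$ so that adjacent sides have equal colours~\cite{B66}. Given $\Theta$, we build an ABox $\A$ with four parts.
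\begin{itemize}
\item The \emph{left part} has constants $a_0,\dots,a_3$ in $\mathsf{Wire}$, with $r(a_2,a_0)$ and $r(a_3,a_1)$. We give $a_0,a_1$ a fresh common $U_0$-successor, and $a_1,a_2$ a fresh common $U_1$-successor. Each of the pairs $a_0,a_2$ and $a_1,a_3$ gets a fresh common $U_2$-successor. For $k\in\{0,1\}$ we assert $X_k(a_k)$, $Y_0(a_k)$ and $Y_1(a_k)$.
\item The \emph{right part} is the same over $b_0,\dots,b_3$, with $s$ for $r$, with $V_t$ for $U_t$, and with $X$ and $Y$ exchanged.
\item The \emph{secret part} consists of $\pa(c)$, $\pb(c)$, $\pa(d_A)$, $\pb(d_B)$ and
\[
E_A(a_0,c),\quad E_B(a_0,d_B),\quad E_A(b_0,d_A),\quad E_B(b_0,c).
\]
\item The \emph{template} $K$ shares no constants with the rest. It contains $\pa(k_A)$ and $\pb(k_B)$. For each $z=(\theta,\xi,\eta)\in\Theta\times\{0,1\}^2$ it contains
\[
\mathsf{Wire}(z),\ r(z,z),\ s(z,z),\ X_\xi(z),\ Y_\eta(z),\ E_A(z,k_A),\ E_B(z,k_B),
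\]
and one atom $L(z,[L,\kappa])$ for each link role $L$, where $[L,\kappa]$ is a constant. For $L=U_\xi,U_{1-\xi},V_\eta,V_{1-\eta}$, the value $\kappa$ is the right, left, top and bottom colour of $\theta$, respectively. For $L=U_2,V_2$ it is $(\xi,\eta)$.
\end{itemize}
The ABox $\A$ is closed under $\cl$, and $K$ is a finite model of $\T_1$. The only secret is $\{\pa(c),\pb(c)\}$. Thus $\Pi(\A)=\can(\R_1)\times\can(\R_2)$, where $\R_1$ keeps $\pa(c)$ and $\R_2$ keeps $\pb(c)$. We show that $\Theta$ tiles the plane iff $\A$ is exact.

($\Rightarrow$) Let $\tau$ be a tiling. We construct the homomorphism of Lemma~\ref{lem:char}(ii). Call an element \emph{left} if it belongs to the left part or to a tree attached to it, and define \emph{right} elements likewise. The \emph{main block} consists of the pairs of a left and a right element, in this order, together with $(c,d_A)$ and $(d_B,c)$. These last two pairs are adjacent only to $(a_0,b_0)$, and no atom leaves the main block.

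Pairs with a coordinate in $\can(K)$ are projected onto the first such coordinate. All other pairs outside the main block are projected onto their first coordinate. The only one of them in $\pa$ is $(d_A,d_A)$, so the atom $\pa(c)$ is not needed. Both projections fix constants, and the main block contains none.

We map the main block to $K$. Let $|u|_r$ and $|u|_s$ be the exponent sums of $r$ and $s$ in $u$. Give a pair of wires $((a_k,u),(b_l,v))$ the position
\[
(i,j)=\bigl(k+2(|v|_r-|u|_r),\ \ l+2(|u|_s-|v|_s)\bigr),
\]
and send it to $(\tau(i,j),\,i\bmod2,\,j\bmod2)$. Along an $r$-atom, $v$ becomes $vr$, and either $u$ becomes $ur$ or $k$ drops by $2$. So the position is unchanged. The same holds for $s$-atoms. The concepts $X_\xi$ and $Y_\eta$ are preserved because $(a_k,b_l)$ has position $(k,l)$.

A $U_t$-successor in the main block has at most two predecessors. If it has two, their positions have the form $(2m,j),(2m+1,j)$ for $t=0$, the form $(2m+1,j),(2m+2,j)$ for $t=1$, and the form $(i,j),(i+2,j)$ for $t=2$. In every case the images of the predecessors have the same $U_t$-successor in $K$, which we take as its image. The roles $V_t$ are symmetric. Finally, send $(c,d_A)$ to $k_A$ and $(d_B,c)$ to $k_B$.

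($\Leftarrow$) Let $\A$ be exact, and let $C$ be the connected component of $(a_0,b_0)$ in $\Pi(\A)$. Every finite subset of $C$ is a BCQ in $\skep(\A)$. So it maps into the disjoint union of $\can(\I(\A)\setminus K)$ and $K$, which is a model of $\T_1\cup\I(\A)$. The pair $(a_0,b_0)$ has an $E_A$-successor in $\pa$ and an $E_B$-successor in $\pb$. In this model only elements of $K$ have both. Hence every finite connected subset of $C$ containing these four atoms maps to $K$. Since $K$ is finite, K\"onig's lemma yields a homomorphism $h:C\to K$.

Write $z\approx z'$ if $z$ and $z'$ are connected by $r$- and $s$-atoms. In $K$ these atoms are loops, so $h$ is constant on each $\approx$-class in $C$. Multiplying both group elements of a pair of wires by the same word on the right preserves its class. For $k,l\in\{0,1\}$ and $m,n\in\mathbb Z$, let
\[
p(2m+k,\,2n+l)=\bigl((a_k,r^{-m}),\,(b_l,s^{-n})\bigr).
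\]
Fix $j=2n+l$ and put $e_m=(b_l,s^{-n}r^m)$. For $k\in\{0,1\}$ we have
\[
(a_k,e_m)\approx p(2m+k,j),\qquad (a_{k+2},e_m)\approx(a_k,e_{m+1})\approx p(2m+k+2,j).
\]
Since $e_m$ has a successor for every link role, the pairs $(a_0,e_m),\dots,(a_3,e_m)$ inherit the common successors of $a_0,\dots,a_3$. The symmetric argument applies to columns. In particular, all $p(i,j)$ lie in $C$.

Let $z_{i,j}=h(p(i,j))$. Each wire of $K$ has exactly one successor in $K$ for each link role. So $z_{i,j}$ shares its $U_{i\bmod2}$-successor with $z_{i+1,j}$, and its $U_2$-successor with $z_{i+2,j}$. The analogous statements hold vertically. The concepts $X_k,Y_l$ force $z_{k,l}$ to have the bits $(k,l)$ for $k,l\in\{0,1\}$. Through $U_2$ and $V_2$, every $z_{i,j}$ then has the bits $(i\bmod2,\,j\bmod2)$. The other four link roles now say that adjacent sides have equal colours. So the tiles of the $z_{i,j}$ form a tiling.

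Finally, membership of a given BCQ in $\skep(\A)$ and in $\qib(\A)$ is decidable. A computable bound on shortest lost BCQs would therefore decide exactness.
\end{proof}

\section{Approximating optimal censors from above}\label{sec:above}

By Lemma~\ref{lem:char}(i), skeptical reasoning is not an IB censor as soon as one ABox is not exact. The QIB censor restores indistinguishability by giving up some skeptical answers. The dual remedy is to keep them all and to disclose as little else as possible.

\begin{definition}[Complete IB censor]
An IB censor $\cens$ is \emph{complete} if $\skep(\A)\subseteq\cens(\A)$ for every $\A$. It is \emph{minimal complete} if no other complete IB censor is pointwise contained in it.
\end{definition}

\begin{theorem}\label{thm:complete}
For every \dlr{} TBox and every policy, a minimal complete IB censor exists. For each such censor $\cens$, an ABox $\A$ is exact iff the ground atoms in $\cens(\A)$ are those of $\I(\A)$.
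\end{theorem}
\begin{proof}
Call $\A'\subseteq\cl(\A)$ a \emph{base} of $\A$ if it is safe, is closed under $\cl$, and satisfies $\skep(\A)\subseteq\Th(\A')$. Every repair is a base. The only base of a safe $\A$ is $\cl(\A)$.

A complete IB censor returns $\Th(\A')$ on every safe $\A'$. By indistinguishability, on an arbitrary $\A$ it returns $\Th(\A')$ for some safe $\A'$, and then $\cl(\A')$ is a base of $\A$. Conversely, choose a base for each ABox and return its theory. This is a complete IB censor, since each ABox receives the same answers as its base.

Bases are ordered in the same way as their theories, and each ABox has finitely many. So the minimal complete IB censors are exactly those that always choose an inclusion-minimal base. Every base contains $\I(\A)$, and $\I(\A)$ is a base iff $\A$ is exact.
\end{proof}

The set $\I(\A)$ is computable in polynomial time~\cite{CLRS20}. Hence polynomially many ground atomic queries to a minimal complete IB censor decide exactness. Theorems~\ref{thm:dich} and~\ref{thm:undec} now give the following.

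\begin{corollary}
Let $\cens$ be any minimal complete IB censor for $\T$ and $\pol$. Consider the problem of deciding, given $\A$ and a ground atom, whether the atom belongs to $\cens(\A)$.
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem~\ref{thm:dich}(ii), this problem is \nexp-hard under polynomial-time Turing reductions. In particular, it is not in \textsc{ExpTime}.
\item[(ii)] For $\T_1$ and $\pol_0$, it is undecidable.
\end{enumerate}
\end{corollary}

Completeness alone is cheap, since one repair can be computed greedily in polynomial time~\cite{CLRS20}. The cost comes from disclosing no more than completeness and indistinguishability require.

\section{Conclusions}

We have studied when the QIB censor loses answers with respect to skeptical reasoning. Over trivial TBoxes with enough spare predicates, a single join in a constant-free policy takes this question from NP to \nexp-completeness in data complexity, and shortest lost queries from polynomial to doubly exponential size. A fixed \dlc{} TBox makes the question undecidable. The same lower bounds apply to every IB censor that recovers the lost answers with minimal disclosure.

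Our dichotomy does not cover policies with constants, nontrivial TBoxes, or signatures with fewer spare predicates. It also leaves open which join-free policies admit a polynomial-time test. Another question is whether exactness becomes practical when users are restricted to queries of a simple shape, such as tree-shaped ones.

\end{document}
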